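# Bitwise Equivalence of ML GPU Kernels in the High-Precision Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** GPU kernels are commonly verified over the reals but run in floating point. We show that the real semantics also governs the floating-point behavior on random inputs at high precision. We consider fixed straight-line kernels built from correctly rounded analytic operations, min and max, on a compact input box. The input has a density, the underflow threshold is fixed, and the precision tends to infinity.

Call an instruction *fresh* if its real value is not a constant plus a rational combination of earlier values. We prove that the rounding errors of fresh instructions become independent and uniform. We then prove a rigidity theorem. Suppose every nonlinear instruction of a reference kernel is fresh and affects an output, and no min or max compares identical real values. Then every kernel that reproduces its bits with probability tending to one has at least as many nonlinear instructions. In this model, reproducing standard matrix multiplication takes $n^3$ nonlinear instructions. Finally, for kernels with rational operations, it is decidable whether the probability of bitwise agreement tends to one.

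## 1 Introduction

Suppose an optimized GPU kernel computes the same real function as its reference. We want to know when it also returns the same bits, and how much work it can save if it has to.

Driscoll et al. [1] introduced Volta, which executes two kernels symbolically and compares their outputs over $\mathbb R$. They justify real semantics by experience: optimized kernels seldom match their references bit for bit, and worst-case error bounds are too large to be informative. Bitwise equivalence has since become a target of its own, through sound static checks [2] and testing [3]. Three questions remain. What are the rounding errors on typical inputs? Could a cleverer optimizer save multiplications and keep the bits? Can agreement on typical inputs be decided?

We answer these questions in an asymptotic model. The kernels are fixed straight-line programs with correctly rounded analytic operations, min and max. The input is drawn from a density on a compact box, and the precision grows while the underflow threshold stays fixed. Rounding is deterministic, and we make no statistical assumption about it. We prove no rate of convergence, so the results do not certify any particular hardware format.

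The main observation is that the linear identities among a kernel's real intermediate values control its rounding errors. An instruction whose value is not linearly determined by earlier values makes an asymptotically independent error. That error leaves a trace in the output, which a second kernel can reproduce only if its own values account for that instruction.

In this model we prove the following.

- **A limit law for rounding errors** (Theorem 1). It allows arbitrary linear identities and rounding ties of positive probability.
- **Rigidity** (Theorem 2). Bit-exact optimization cannot save a single nonlinear instruction, provided the reference's nonlinear instructions are fresh and affect an output, and its min and max operations have strict winners. This gives tight bounds for standard matrix multiplication, convolution and attention kernels. A kernel with $o(n^3)$ nonlinear instructions matches a vanishing fraction of the entries of the sequential fused multiply-add product of matrices with entries in $[1,2]$ (Theorem 4).
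- **A decision procedure** (Theorem 3). For rational operations, we compute the limiting probabilities of bitwise agreement and decide whether they equal one.

Section 2 gives examples and Section 3 describes the model. Section 4 develops the symbolic execution and proves the general theorems. Section 5 applies them to ML kernels. Section 6 discusses related work and Section 7 concludes.

## 2 Motivating Example

Let $u=2^{-p}$, where $p$ is the precision, and let $\mathrm{fma}(a,b,c)$ be $ab+c$ rounded once. For $x_1\in[1,\frac54]$ and $x_2,\dots,x_5\in[\frac14,\frac12]$, compare
$$\mathrm{fma}(x_4,x_5,\mathrm{fma}(x_2,x_3,x_1))\qquad\text{and}\qquad \mathrm{fma}(x_2,x_3,\mathrm{fma}(x_4,x_5,x_1)).$$
All sums lie in $(1,2)$, where floating-point numbers are $2u$ apart. Unless a tie occurs, each kernel rounds each product to this grid and adds the results to $x_1$. The kernels therefore agree with probability tending to one.

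They do not agree everywhere. If $x_2x_3$ is an odd multiple of $u$ and $x_4x_5$ is an odd multiple of $2u$, one result has an odd significand and the other an even one. Both a syntactic checker and an exhaustive checker reject this pair.

Now compare $\mathrm{fma}(x_1,x_3,x_1x_2)$ with $x_1(x_2+x_3)$. The first kernel rounds $x_1x_2$, which is not a linear combination of the values of the second. That rounding error is asymptotically independent of the second kernel's errors, so the outputs differ with positive limiting probability. Theorem 2 shows that no number of extra additions or fixed number of extra bits repairs this.

Finally, compare $x\cdot(1/x)$ with $1$, for $x$ uniform on $[1,2]$, a case studied by Edelman [4]. The quotient has error $u\varepsilon$, with $\varepsilon$ asymptotically uniform on $[-\frac12,\frac12]$. The product $1+ux\varepsilon$ rounds to $1$ unless $x\varepsilon<-\frac12$. The agreement probability thus tends to $(1+\ln 2)/2$. Our decision procedure carries out this kind of calculation in general.

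## 3 Background

### 3.1 Floating-Point Formats

A *format* is a pair of integers $(\ell,e)$ that does not depend on $p$. Its numbers have $p+\ell$ significant bits and underflow gradually below $2^e$. For $j\ge e$, the numbers with magnitude in $[2^j,2^{j+1}]$ are the multiples of $2^{j+1-\ell}u$. The spacing for $j=e$ continues down to zero.

Rounding is to nearest, with ties to even. All our values are bounded, so we ignore overflow. We identify $+0$ with $-0$.

### 3.2 Why the High-Precision Limit?

A structured CTA is a thread block whose control flow and addresses are statically known. By the confluence lemma of [1], a race-free and deadlock-free one computes the same expression under every schedule. We therefore start from straight-line programs.

At a fixed precision such a program is a Boolean circuit. Letting $p$ grow exposes its algebraic structure, much as working over a large field does in algebraic complexity.

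The limit has costs. The model excludes constants that depend on $p$, operations on bit patterns, formats with $2p$ bits, and hardware approximations that are not correctly rounded. A value that vanishes identically over the reals, such as a compensation term, is allowed but eventually becomes subnormal.

In other respects the model is generous. One instruction may apply any analytic function to any number of operands, and may keep any fixed number of extra bits.

## 4 Algorithm

### 4.1 Formal Setting

A *kernel* is a finite list of registers $v_1,v_2,\dots$, some of which are marked as outputs. The first $\nu$ hold the inputs. Each later register is assigned by one instruction:
$$v_k:=\mathrm{round}_k\big(\phi_k(v_1,\dots,v_{k-1})\big)\quad\big|\quad v_k:=\min(v_i,v_j)\quad\big|\quad v_k:=\max(v_i,v_j).$$
Here $i,j<k$, and each input and rounding instruction has its own format. A rounding instruction is *linear* if $\phi_k$ is a real constant plus a rational combination of its operands. Otherwise it is *nonlinear*.

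Dropping the roundings gives the real value $f_k(x)$ of register $k$. Fix a compact box $X\subset\mathbb R^\nu$ with dyadic corners. All kernels are assumed to be *defined on $X$*: each $\phi_k$ is analytic on an open set containing its real operand vectors for all $x\in X$.

The input $x$ is drawn from a density on $X$ and rounded to $\hat x$. Let $z_k$ be the floating-point value of register $k$. Its *scaled error* is
$$\xi_k=\big(z_k-f_k(\hat x)\big)/u,$$
which is zero for inputs. For two kernels run on the same $\hat x$, let $\pi_p$ be the probability that all corresponding outputs are equal. The kernels are *almost surely bitwise equivalent* if $\pi_p\to1$.

A *cell* is an open ball $U$ such that the following hold on a slightly larger concentric ball in $X$.

1. Every $f_k$ is analytic.
2. The real operands of each min or max are either identical or nowhere equal. In the second case the instruction has a *strict winner*.
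3. For each input or rounding instruction, with format $(\ell,e)$, the function $f_k$ is constant or avoids $\pm2^j$ for all $j>e$.

**Lemma 1.** *There is a constant $C$ with $|\xi_k|\le C$ for all $k$, all $x\in X$ and all large $p$. Up to a null set, $X$ is a countable disjoint union of cells.*

*Proof.* The real operand vectors of $\phi_k$ form a compact set, near which $\phi_k$ is Lipschitz. Min and max are Lipschitz, and each rounding adds $O(u)$. The first claim follows by induction on $k$.

For the second, take a ball on which the conditions hold before register $k$. Enforcing them for $k$ removes finitely many level sets of nonconstant analytic functions, and these are relatively closed and null. Hence almost every point lies in a cell. Sub-balls of cells are cells, so Vitali's covering theorem applies. ∎

We will use one consequence repeatedly. If $f_y\not\equiv f_{y'}$ on a cell, then they differ almost everywhere on it, so the probability that $z_y=z_{y'}$ there tends to zero.

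Fix a cell $U$ and take $p$ large. For each input or rounding instruction, let $\lambda_ku$ be the spacing of its format at $f_k(x)$. Then $\lambda_k$ is a power of two that depends on neither $x\in U$ nor $p$. If $f_k$ is a constant at which the spacing changes, we take the smaller spacing and call $k$ a *boundary* instruction. For min and max we take the smaller $\lambda$ of the operands. In all cases $z_k\in\lambda_ku\mathbb Z$.

Register $k$ is *fresh* on $U$ if $f_k$ is not a real constant plus a rational combination of $f_1,\dots,f_{k-1}$. Otherwise it is *dependent*. Inputs are fresh, while linear instructions, min and max are dependent. Every register has a unique expansion
$$f_k=c_k+\sum_{j\le k,\ j\text{ fresh}}r_{kj}f_j,\qquad c_k\in\mathbb R,\quad r_{kj}\in\mathbb Q.\tag{1}$$
The *local error* of a fresh instruction is
$$\varepsilon_k=\frac{z_k-\phi_k(z)}{\lambda_ku}\in[-\tfrac12,\tfrac12].$$

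Suppose every min and max has a strict winner, and regard it as an instruction whose $\phi_k$ copies the winner. Let $g_{yk}(x)$ be the derivative of the real output $y$ with respect to an additive perturbation of register $k$. Taylor's theorem gives
$$\xi_y=\sum_{k>\nu}g_{yk}(\hat x)\,\delta_k+O(u),\qquad \delta_k=\big(z_k-\phi_k(z)\big)/u.\tag{2}$$
Instruction $k$ is *live* if $g_{yk}\not\equiv0$ on $U$ for some output $y$. The kernel is *plain* on $U$ if every min and max has a strict winner and every nonlinear instruction is fresh. By analyticity, all these notions are unchanged on a sub-ball.

### 4.2 Symbolic Execution

We now describe a floating-point run on $U$ exactly, using continuous parameters for the fresh instructions and discrete parameters for the rest.

Choose a positive integer $q$ such that $q\,r_{kj}\lambda_j/\lambda_k$ is an even integer for all dependent $k$ and fresh $j$. Define the following quantities.

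- For fresh $j$, the *residue* $b_j\in\{0,\dots,q-1\}$ is $z_j/(\lambda_ju)$ modulo $q$.
- For dependent $k$, the number $\gamma_k\in[0,2)$ is $c_k/(\lambda_ku)$ modulo $2$. It depends on $p$ but not on the input.
- For every $k$, put $t_k=\xi_k-\sum_jr_{kj}\xi_j$. This is zero for fresh $k$.

By (1), $z_k=c_k+\sum_jr_{kj}z_j+ut_k$. Dividing by $\lambda_ku$ shows that, for dependent $k$, the *offset*
$$a_k=\gamma_k+\frac1{\lambda_k}\Big(t_k+\sum_jr_{kj}\lambda_jb_j\Big)\tag{3}$$
is an integer with the same parity as $z_k/(\lambda_ku)$. By Lemma 1, the offsets lie in a finite set that does not depend on $p$.

Let $\eta$ list the scaled errors of the fresh instructions. Given $b$ and $a$, equation (3) determines $t$, and then $t$ and $\eta$ determine $\xi$. For each choice of $(b,a)$ we obtain an analytic function
$$Z(x,\eta,\gamma,u)=f(x)+u\xi .$$
An actual run equals $Z(\hat x,\eta,\gamma,u)$ for its own residues and offsets.

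Each dependent instruction imposes a *test* on $Z$. For min or max, the test is that $Z_k$ equals the min or max of its operands. For a rounding instruction, it is
$$\big(\phi_k(Z)-Z_k\big)/u\in I_k(a_k),\tag{4}$$
where the interval $I_k(a_k)$ is defined as follows.

- Ordinarily it runs from $-\lambda_k/2$ to $\lambda_k/2$. It is closed for even $a_k$ and open for odd $a_k$.
- For a boundary instruction, $c_k/(\lambda_ku)$ is a multiple of $4$ and $Z_k=c_k+\lambda_kua_k$. We define $I_k(a_k)$ so that $Z_k+uI_k(a_k)$ is the set of reals that round to $Z_k$. This interval may be empty, and for large $p$ it depends only on $a_k$.

**Lemma 2.** *Every actual run passes all tests. The test at $k$ involves only data with index at most $k$, and is decided by the signs of finitely many functions of $(x,\eta,\gamma,u)$ that are analytic near $u=0$. If $u>0$ and all other data are fixed, at most one value of $a_k$ passes it.*

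*Proof.* The first claim restates the rounding rule. For the second, use $\phi_k(Z)-Z_k-uw$ for the endpoints $w$ of $I_k(a_k)$, or the differences between $Z_k$ and the two operands of a min or max. For the third, increasing $a_k$ by one increases $Z_k$ by $\lambda_ku$ and leaves earlier registers unchanged. This settles min and max. For (4), the intervals $\lambda_ka+I_k(a)$ are pairwise disjoint. ∎

### 4.3 Guarantees

Condition on $x\in U$, where $U$ is a cell of positive probability. We first show that the real values of fresh instructions fall at independent positions relative to the floating-point grid. For a fresh instruction $k$, define its *phase*
$$\theta_k=f_k(\hat x)/(\lambda_ku)\bmod q .$$

**Lemma 3.** *As $p\to\infty$, the phases and the residues of the inputs converge in law to independent uniform variables that are independent of $x$.*

*Proof.* A character of these variables has the form $\exp(2\pi\mathrm i\,F(\hat x)/u)$, where
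$$F=\frac1q\sum_{k\text{ fresh}}\frac{m_kf_k}{\lambda_k},\qquad m_k\in\mathbb Z .$$
It is trivial exactly when $m_k=0$ for all instructions and $q\mid m_k$ for all inputs. By Weyl's criterion, it suffices to show for each nontrivial character and each $h\in L^1(U)$ that
$$J_p(h)=\int_Uh(x)\exp\big(2\pi\mathrm i\,F(\hat x)/u\big)\,dx\longrightarrow0 .$$

Suppose every $\lambda_i\partial_iF$ were an integer constant $m_i'$. Then $F-\sum_im_i'x_i/\lambda_i$ would be constant, and freshness would make the character trivial. So for some input $i$, the function $\omega=\exp(2\pi\mathrm i\,\lambda_i\partial_iF)$ differs from $1$ on an open set of full measure.

Let $h$ be continuous with compact support. Increase $x_i$ by one spacing $\lambda_iu$. For almost every $x$ this moves $\hat x$ by the same amount, and so increases $F(\hat x)/u$ by $\lambda_i\partial_iF(x)+O(u)$. This change of variables gives $J_p(h)=J_p(h\omega)+o(1)$, that is, $J_p(h(1-\omega))\to0$. The functions $h(1-\omega)$ are dense in $L^1(U)$, and $|J_p(h)|\le\|h\|_1$. ∎

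Dependent instructions need more care. With positive probability they can land within $o(u)$ of a rounding midpoint, and then a first-order expansion does not determine their result. The next lemma handles all orders at once.

**Lemma 4.** *Let $Y\subseteq\mathbb R^D$ be open, let $G(y,s)$ be analytic near $Y\times\{s_*\}$, and let $s_p\to s_*$. Along some subsequence, almost every $y\in Y$ has a neighborhood on which $G(\cdot,s_p)$ has one fixed sign ($+$, $-$ or $0$) for all large $p$.*

*Proof.* Fix $y_0\in Y$ and expand $G$ in powers of $y-y_0$. The coefficients are analytic germs at $s_*$. The ring of such germs is Noetherian, so finitely many coefficients $d_1(s),\dots,d_r(s)$ generate the ideal of all of them.

Every truncation of the expansion lies in the ideal that $d_1,\dots,d_r$ generate among germs at $(y_0,s_*)$. By Krull's intersection theorem, so does $G$. Hence $G=\sum_id_i(s)H_i(y,s)$, with $H_i$ analytic, for $y$ in a ball around $y_0$ and $s$ near $s_*$.

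If the vector $d(s_p)$ is zero infinitely often, then $G(\cdot,s_p)$ vanishes on the ball along a subsequence. Otherwise pass to a subsequence on which $d(s_p)/|d(s_p)|\to\bar d\ne0$. Then $G(\cdot,s_p)/|d(s_p)|$ converges locally uniformly, with all derivatives, to $\sum_i\bar d_iH_i(\cdot,s_*)$. This limit has the numbers $\bar d_i$ among its Taylor coefficients, so its zero set is null. The sign stabilizes near every other point of the ball.

Cover $Y$ by countably many such balls and take a diagonal subsequence. ∎

We can now describe the rounding errors of an arbitrary kernel.

**Theorem 1 (Limit Law).** *Condition on a cell $U$ of positive probability. Every infinite set of precisions has an infinite subset along which $(x,\xi,\varepsilon,b)$ converges in law, with the following properties in the limit.*

1. *The input $x$, the local errors $\varepsilon_k$ of the fresh instructions, and the residues $b_k$ are mutually independent. Each $\varepsilon_k$ and each $b_k$ is uniform.*
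2. *Each $\xi_k$ is a function of $x$ and of the $\varepsilon_j$ and $b_j$ with $j\le k$.*
3. *If the kernel is plain on $U$, then for each output $y$ there is a function $h_y$ with*
$$\xi_y=\sum_{k\text{ nonlinear}}g_{yk}(x)\lambda_k\varepsilon_k+h_y(x,b).$$

The law in part 1 is the same for every subset, so part 1 holds as $p\to\infty$ without restriction.

*Proof.* The tuple $(\hat x,\theta,\xi,\varepsilon,b,a)$ ranges over a compact set. Pass to a subsequence along which it converges in law and $\gamma$ converges. Refine it so that Lemma 4, with $s=(\gamma,u)$, holds for the finitely many functions of Lemma 2. From now on the same letters denote the limit variables.

Say that offsets $a_{\le k}$ are *accepted* at $(x,\eta_{<k},b_{<k})$ if they pass the tests up to $k$, throughout a neighborhood of $(x,\eta_{<k})$, for all large $p$. By Lemma 2, at most one vector is accepted.

Let $\mathcal G_k$ be the $\sigma$-field generated by $x$, the input residues, and the phases with index at most $k$. We prove by induction that:

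- parts 1 and 2 hold up to index $k$;
- all variables up to index $k$ are $\mathcal G_k$-measurable;
- the pair $(x,\eta_{\le k})$ has a density.

Lemma 3 gives the case $k=\nu$.

*Suppose $k$ is fresh.* Put $\alpha_k=\sum_{j<k}\partial_j\phi_k(f(x))\,\xi_j$, which is $\mathcal G_{k-1}$-measurable. Before the limit, $\phi_k(z)=f_k(\hat x)+u\alpha_k+O(u^2)$. In the limit, therefore,
$$b_k-\varepsilon_k\equiv\theta_k+\alpha_k/\lambda_k\pmod q,\qquad \xi_k=\alpha_k+\lambda_k\varepsilon_k.\tag{5}$$
By Lemma 3, the right side of the congruence is uniform and independent of $\mathcal G_{k-1}$. It is almost surely not a half-integer, so it determines $(b_k,\varepsilon_k)$. This pair is thus uniform and independent of $\mathcal G_{k-1}$. The second equation gives the remaining claims.

*Suppose $k$ is dependent.* Countably many open sets, on each of which all test outcomes up to $k$ stabilize, cover almost every $(x,\eta_{<k})$. For large $p$, no actual run lies in a given one of these sets with offsets that are not accepted. This event is open, so it also has probability zero in the limit. Since $(x,\eta_{<k})$ has a density, $a_{\le k}$ is almost surely the accepted vector. Hence $a_k$, and with it $\xi_k$, is a function of the earlier variables. This completes the induction.

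For part 3, let $k$ be a linear instruction with coefficients $\beta_j$. Uniqueness in (1) gives $r_{ki}=\sum_j\beta_jr_{ji}$, and so
$$\big(\phi_k(Z)-Z_k\big)/u=\sum_j\beta_jt_j-t_k .$$
For a min or max with strict winner $j$, the test eventually reads $t_k=t_j$. Thus no test of a plain kernel involves $x$ or $\eta$. The accepted offsets, and the limits of $\delta_k$ for dependent $k$, are functions of $b$ alone. Now apply (2). ∎

As a first consequence, the errors of fresh instructions accumulate in quadrature.

**Corollary 1.** *Suppose every min and max has a strict winner on $U$, and let $s>0$. In the limit of Theorem 1, given $x$, with probability at least $1-2e^{-s^2/2}$,*
$$|\xi_y|\le s\Big(\frac1{12}\sum_{k>\nu\text{ fresh}}g_{yk}^2\lambda_k^2\Big)^{1/2}+\sum_{k\text{ dependent}}|g_{yk}|\lambda_k .$$

*Proof.* In (2), every dependent instruction has $|\delta_k|\le\lambda_k$. For the fresh ones, use independence, the inequality $\mathbb E\,e^{t\varepsilon_k}\le e^{t^2/24}$, and the Chernoff bound. ∎

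If two kernels are equivalent over the reals, their outputs differ by $u(\xi_y-\xi_{y'})$. Corollary 1 then gives an asymptotic test tolerance.

We turn to rigidity. Given a reference kernel $\mathsf R$ and any kernel $\mathsf O$, let $\mathsf O;\mathsf R$ be the kernel that runs $\mathsf O$ and then $\mathsf R$ on the same inputs. On a cell of $\mathsf O;\mathsf R$, call a nonlinear instruction of $\mathsf R$ *unmatched* if it is fresh in $\mathsf O;\mathsf R$, and *matched* otherwise.

**Lemma 5.** *Let $U$ be a cell of $\mathsf O;\mathsf R$ of positive probability, on which $\mathsf R$ is plain. The number of matched instructions is at most the number of nonlinear instructions of $\mathsf O$. In the limit of Theorem 1, the local errors of the unmatched instructions are jointly independent of $x$ and the scaled errors of $\mathsf O$.*

*Proof.* Let $W_{\mathsf R}$ and $W_{\mathsf O}$ be the rational spans of the real values of the two kernels, modulo constants. Let $m_{\mathsf R}$ and $m_{\mathsf O}$ count their nonlinear instructions, and let $m'$ count the unmatched ones. Then
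$$\nu+m_{\mathsf R}=\dim W_{\mathsf R}\le\dim(W_{\mathsf O}+W_{\mathsf R})=\dim W_{\mathsf O}+m'\le\nu+m_{\mathsf O}+m' .$$
The second claim is parts 1 and 2 of Theorem 1 for $\mathsf O;\mathsf R$. ∎

**Theorem 2 (Rigidity).** *Let $\mathsf R$ be plain on a cell $U$ of positive probability, with $m$ live nonlinear instructions there. Let $\mathsf O$ be any kernel defined on $X$ with $\limsup_p\pi_p=1$. Then $\mathsf O$ has at least $m$ nonlinear instructions.*

*Suppose also that all nonlinear instructions of $\mathsf R$ are live. Then on every cell $U'\subseteq U$ of $\mathsf O$ of positive probability, each real value of $\mathsf R$ is a constant plus a rational combination of the real values of $\mathsf O$.*

*Proof.* Such a cell $U'$ exists by Lemma 1. Condition on it. Take precisions along which $\pi_p\to1$ and Theorem 1 holds both for $\mathsf R$ and for $\mathsf O;\mathsf R$.

Let $y$ be an output of $\mathsf R$ and $y'$ the corresponding output of $\mathsf O$. They agree with probability tending to one, so $f_y=f_{y'}$ on $U'$. Hence $\xi_y=\xi_{y'}$ almost surely in the limit.

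Let $k$ be unmatched. Parts 1 and 3 of Theorem 1, applied to $\mathsf R$ alone, give
$$\mathbb E[\varepsilon_k\xi_y\mid x]=g_{yk}(x)\lambda_k/12 .$$
Lemma 5 gives $\mathbb E[\varepsilon_k\xi_{y'}\mid x]=0$. So the analytic function $g_{yk}$ vanishes on a set of positive measure, and therefore identically. This holds for every $y$, so $k$ is not live.

All $m$ live instructions are thus matched, and Lemma 5 gives the count. If all nonlinear instructions are live, then no instruction of $\mathsf R$ is fresh in $\mathsf O;\mathsf R$. This is the second claim. ∎

The theorem also has a consequence at individual precisions. Over a finite instruction set there are finitely many kernels with fewer than $m$ instructions. Beyond some precision, none of them that is defined on $X$ is bitwise equivalent to $\mathsf R$.

Freshness cannot be dropped from the hypothesis. On $[1,2]$, squaring and then taking a square root returns the input exactly [5], so two live nonlinear instructions can be removed. The square root is not fresh.

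### 4.4 Decision Procedure

Call a kernel *rational* if every $\phi_k$ is a rational function with rational coefficients. This covers addition, multiplication, division, fused multiply-add, format conversion, min, max and ReLU. Plainness is not assumed in this subsection.

**Theorem 3 (Decidability).** *Given two rational kernels defined on $X$, with $x$ uniform on $X$, one can compute an integer $\tau\ge1$ such that $\pi_p$ converges along each residue class modulo $\tau$. Each limit can be computed to any accuracy, and it is decidable whether it equals $1$. In particular, almost-sure bitwise equivalence is decidable for these kernels.*

*Proof.* Concatenate the kernels and proceed in four steps.

*Step 1: regions.* Enumerate the outcomes of each min and max, and the positions of the values relative to the finitely many relevant powers of two. This splits $X$, up to a null set, into finitely many open semialgebraic regions. On each region the $f_k$ are fixed rational functions, the $\lambda_k$ are fixed, and all sufficiently small balls are cells.

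Linear algebra over $\mathbb Q$ yields the expansions (1), in which every $c_k$ is now rational. The constant in Lemma 1 comes from bounds on rational functions and their derivatives near compact semialgebraic sets. Tarski's procedure [6] computes such bounds. So we can list all candidate pairs $(b,a)$.

*Step 2: the period.* Since $c_k$ is rational, $\gamma_k=2^pc_k/\lambda_k\bmod2$ is eventually periodic in $p$. Let $\tau$ be a common period over all regions, and fix a class modulo $\tau$. For large $p$ in this class, $\gamma$ is constant.

*Step 3: acceptance.* Each function in Lemma 2 is now rational in $(x,\eta,u)$. Either it is zero, or its expansion in $u$ has a first nonzero coefficient. Away from the null zero set of that coefficient, the coefficient determines the sign for small $u$. So acceptance is, up to a null set, a computable semialgebraic condition. It does not depend on any choice of subsequence.

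*Step 4: probabilities.* Let $\Omega(b,a)$ be the set of $(x,\eta)$, with $x$ in the region, at which $a$ is accepted and $|\eta_k-\alpha_k|<\lambda_k/2$ for every fresh instruction $k$. Here $\alpha_k$ is computed from $(x,\eta,b,a)$. Up to a null set, this set is bounded and semialgebraic.

By (5), given the earlier variables, $b_k$ is uniform and $\eta_k$ is independently uniform on the interval of length $\lambda_k$ around $\alpha_k$. Let $r$ be the number of fresh registers. The probability of lying in the region with residues $b$ and offsets $a$ therefore tends to
$$\frac{\operatorname{vol}\Omega(b,a)}{q^r\,\operatorname{vol}X\,\prod_{k>\nu\text{ fresh}}\lambda_k}.\tag{6}$$
Indeed, on each cell every subsequence has a further subsequence with the corresponding limit. We then sum over disjoint cells by dominated convergence.

If two corresponding outputs have different real values on a region, that region contributes only disagreement in the limit. Otherwise $z_y-z_{y'}=u(t_y-t_{y'})$, so $(b,a)$ determines whether the outputs agree. The limit of $\pi_p$ is thus a finite sum of terms (6).

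This limit equals $1$ exactly when all disagreeing regions and all disagreeing sets $\Omega(b,a)$ have empty interior, which is decidable [6]. Semialgebraic sets have null boundaries, so inner and outer approximation by cubes computes the volumes to any accuracy. ∎

The period is necessary. The residual $\mathrm{fma}(3,\mathrm{round}(1/3),-1)$ equals $\pm u/2$, with a sign that alternates with $p$, provided it does not underflow. Its maximum with $0$ therefore equals $0$ at every other precision.

## 5 Evaluation

We have not implemented the procedure. This section applies the theorems analytically to three workloads considered in [1].

### 5.1 MatMul

A *standard* kernel for the product of two $n\times n$ matrices forms each term $A_{ik}B_{kj}$ once, by a multiplication or a fused multiply-add. It sums the terms of each entry in any order. The *sequential* kernel computes each entry by one multiplication followed by $n-1$ fused multiply-adds, in a format with $\ell=0$ and $e\le0$.

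**Theorem 4.**

1. *Every kernel that is almost surely bitwise equivalent to a standard kernel has at least $n^3$ nonlinear instructions.*
2. *Let the input have any density on $[1,2]^{2n^2}$, and let $\mathsf O$ have at most $\rho n^3$ nonlinear instructions, where $0<\rho\le1$. As $p\to\infty$, the expected fraction of entries on which $\mathsf O$ agrees with the sequential kernel has limit superior at most $32\sqrt{\rho(1+\ln(1/\rho))}$.*

*Proof.* Each nonlinear instruction of a standard kernel introduces a new monomial, so it is fresh. The derivative of its entry with respect to it is $1$, so it is live. Part 1 follows from Theorem 2.

For part 2, let $\mathsf R$ be the sequential kernel. By Lemma 1 it suffices to work on one cell of $\mathsf O;\mathsf R$. We may also pass to a subsequence along which Theorem 1 holds for both $\mathsf R$ and $\mathsf O;\mathsf R$.

Fix an entry $y$, and let $\rho_y$ be the fraction of its $n$ instructions that are matched. Put $\psi(t)=32\sqrt{t(1+\ln(1/t))}$, with $\psi(0)=0$. We claim that the agreement probability for this entry has limit superior at most $\psi(\rho_y)$.

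We may assume $f_y=f_{y'}$, which forces $\rho_y>0$. We may also assume $\rho_y\le\frac14$, since otherwise $\psi(\rho_y)>1$. Equality is a closed condition, so it suffices to bound $\Pr[\xi_y=\xi_{y'}]$ in the limit.

The $k$-th partial sum lies in $[k,4k]$, so its spacing satisfies $k<\lambda_k\le8k$. By (2), $\xi_y=S+T$, where $S$ sums $\lambda_k\varepsilon_k$ over the unmatched instructions and $T$ sums it over the matched ones.

At least $n/4$ unmatched instructions have $k>n/2$, so the coefficient vector of $S$ has length at least $n^{3/2}/4$. By Ball's theorem [7], every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence $S$ has density at most $6n^{-3/2}$. By Lemma 5, $S$ is independent of $\xi_{y'}$.

The terms of $T$ are independent, with total variance at most $\rho_yn(8n)^2/12\le6\rho_yn^3$. Using the Chernoff bound as in Corollary 1, for every $s>0$,
$$\Pr[\xi_y=\xi_{y'}]\le\Pr\big[|S-\xi_{y'}|\le sn^{3/2}\big]+\Pr\big[|T|>sn^{3/2}\big]\le12s+2\exp\Big(-\frac{s^2}{12\rho_y}\Big).$$
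Taking $s^2=6\rho_y\ln(1/\rho_y)$ proves the claim.

By Lemma 5, the average of $\rho_y$ over the entries is at most $\rho$. The function $\psi$ is concave and increasing on $[0,1]$, so Jensen's inequality finishes the proof. ∎

The obstacle is not a lack of accuracy. Run Strassen's algorithm [8] with $\ell$ extra bits and round the result to the base format. Its error before that last rounding is $O_n(2^{-\ell}u)$, and by Lemma 3 the exact entries are equidistributed relative to the grid. So it returns the *correctly rounded* product with limiting probability $1-O_n(2^{-\ell})$, using $O(n^{2.81})$ instructions. Matching the less accurate sequential product with that probability takes $\Omega(n^3)$.

### 5.2 Convolution

A direct convolution multiplies each pair of a weight and an input element at most once. The argument for part 1 of Theorem 4 applies unchanged. Every almost surely bitwise equivalent kernel has at least as many nonlinear instructions as the direct kernel has products. In our model, no correction step makes an FFT or Winograd convolution bit-exact while keeping its savings in multiplications.

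### 5.3 Attention

Let $Q,K,V$ be $N\times d$ matrices with $N\ge2$. Consider the kernel that computes
$$s_{ij}=\sum_lQ_{il}K_{jl},\qquad E_{ij}=\exp(s_{ij}),\qquad D_i=\sum_jE_{ij},\qquad o_{il}=\Big(\sum_jE_{ij}V_{jl}\Big)\Big/D_i ,$$
with standard kernels for both products and any summation order for $D_i$.

**Corollary 2.** *Every kernel that is almost surely bitwise equivalent to this one has at least $2N^2d+N^2+Nd$ nonlinear instructions, which is the number this kernel uses.*

*Proof.* Each nonlinear instruction introduces one of the functions $Q_{il}K_{jl}$, $E_{ij}$, $E_{ij}V_{jl}$ and $o_{il}$. We show that these functions, the inputs and $1$ are linearly independent. A relation on a ball extends by analyticity to all real inputs. It splits into a part free of $V$ and a coefficient for each $V_{jl}$.

Fix $i$ and $j$. Set $Q_{i1}=K_{j1}=t$, set the rest of $Q$ and $K$ to zero, and write $w=\exp(t^2)$. The part free of $V$ becomes a polynomial in $t$ plus a multiple of $w$. So $E_{ij}$ has coefficient zero. This holds for all $i,j$, and the remaining terms are distinct monomials.

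The coefficient of $V_{jl}$ has the form $c+\sum_iE_{ij}(\beta_i+\beta_i'/D_i)$. Under the same substitution it becomes a constant plus $\beta_iw+\beta_i'w/(w+N-1)$. Hence $\beta_i=\beta_i'=0$ for every $i$, and then $c=0$. The kernel is therefore plain.

The derivatives of $o_{il}$ with respect to a term of its numerator, to $E_{ij}$, and to a term of $s_{ij}$ are
$$\frac1{D_i},\qquad\frac{V_{jl}-o_{il}}{D_i},\qquad\frac{E_{ij}(V_{jl}-o_{il})}{D_i}.$$
None vanishes identically, and the divisions are themselves outputs. So every nonlinear instruction is live, and Theorem 2 applies. ∎

## 6 Related Work

Volta [1] checks equivalence over the reals. Collingbourne et al. [9] compare floating-point expressions structurally, and Yang et al. [2] give sound bitwise checkers for compiled GPU kernels. RESOLVE [3] combines bitwise testing with proofs over the reals. TensorLean [10] derives worst-case tolerances, and Shi [11] builds test oracles using martingale tail bounds. We know of no earlier general decision procedure for asymptotic agreement on random inputs.

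Probabilistic rounding analyses, such as that of Higham and Mary [12], assume a statistical model of the errors. Connolly, Higham and Mary [13] prove that stochastic rounding satisfies such a model.

For deterministic rounding, the closest predecessors of Theorem 1 are Voevodin [14], who studied linear transformations, and Diamond and Vladimirov [15]. The latter prove asymptotic independence and uniformity of the errors of iterated smooth maps on a uniform grid, under a nonresonance condition. Lemma 3 is an equidistribution statement of the same kind, and we claim no novelty for its method. A single addition already creates a resonance, and so does running two equivalent kernels side by side. What is new in Theorem 1 is the treatment of arbitrary resonances and ties, which both Theorem 2 and Theorem 3 need. Exponential sums give sharper, quantitative results for particular operations [16, 17].

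The closest predecessor of Theorem 4 is Miller's theorem [18] that polynomial algorithms for matrix multiplication need $n^3$ multiplications to satisfy a strong componentwise stability condition. Our bound concerns exact bits. It holds on every box, allows arbitrary analytic instructions, and survives any fixed amount of extra precision. Counting multiplications by the dimension of a span, as in Lemma 5, is classical [19]. Theorem 2 shows that bitwise agreement forces the reference's intermediate values into that span, whereas real equivalence forces only its outputs.

## 7 Conclusion and Future Work

In the high-precision limit, the linear identities among a kernel's real values determine which of its rounding errors are new independent variables. This makes almost-sure bitwise equivalence decidable for rational kernels. It also shows that a plain kernel whose nonlinear instructions are all live is optimal, in nonlinear instructions, among its bit-exact equivalents. In this model, a checker that demands equal bits must reject every optimization of such a kernel that uses fewer of them.

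The main open problem is a rate of convergence strong enough for hardware precisions. It is also open whether rigidity survives constants and formats that depend on $p$. Theorems 1 and 2 cover exponentials and square roots, but Theorem 3 does not. One obstacle is that the binary digits of irrational constants $c_k$ then enter through $\gamma$.
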